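# The exact regret of approximate information maximization for bandit games

Claude

*Autonomous unpublished manuscript*

## Abstract

Information maximization is a general principle for acting in an unknown environment. Barbier-Chebbah, Vestergaard, Masson and Boursier derived from it a bandit algorithm, AIM, and proved that it attains the Lai–Robbins bound for Gaussian rewards. They left open its worst-case regret and its optimality for exponential families. We address both questions.

Written in terms of Kullback–Leibler divergences, the Gaussian rule applies to every regular one-parameter exponential family, and we prove it asymptotically optimal in all of them. With a unique best arm, we expand its regret to three terms, of orders $\ln T$, $-\ln\ln T$ and $1$. The coefficients are explicit, and the error tends to zero outside arithmetic cases. With several best arms, the second term changes sign. For Gaussian rewards with bounded means and $T\ge K^3$, the worst-case regret has exact order $\sqrt{KT\ln(K\ln T)}$. Freezing one logarithm in the rule removes both the change of sign and the iterated logarithm in the worst case.

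## 1 Introduction

In a multi-armed bandit game, an agent repeatedly chooses among arms with unknown reward distributions and observes only the reward of its choice. Learning which arm is best therefore has a cost, whose leading logarithmic term was identified by Lai and Robbins (1985).

Several policies attain this term for exponential families, including KL-UCB (Cappé et al., 2013) and Thompson sampling (Korda et al., 2013). Two finer criteria are used to compare such policies.

The first is the next term of the regret. Honda and Takemura (2015) proved an upper bound with a negative $\ln\ln T$ term for the IMED policy; see also Honda (2019). Garivier et al. (2019) proved lower bounds with a correction of the same order. These are one-sided estimates, and they do not identify a constant term.

The second is the worst-case regret. Its order is $\sqrt{KT\ln K}$ for Gaussian Thompson sampling (Agrawal and Goyal, 2017). Some asymptotically optimal index policies reach the minimax order $\sqrt{KT}$ (Ménard and Garivier, 2017; Lattimore, 2018).

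Less is known about policies that only seek information. Reddy et al. (2016) proposed to decrease greedily the entropy of the posterior distribution of the largest mean. Barbier-Chebbah, Vestergaard, Masson and Boursier (2023), cited below as BVMB, gave a closed-form approximation of this rule, called AIM. For Gaussian rewards with variance $\sigma^2$ and gaps $\Delta_k$, they proved that for every $\varepsilon\in(0,1/2)$,
$$R_T\le\sum_{k:\Delta_k>0}\frac{2\sigma^2(\ln T+\ln\ln T)}{(1-\varepsilon)\Delta_k}+C(\boldsymbol\mu,\varepsilon).$$
They conjectured optimality for exponential families. On the basis of experiments, they also suggested that AIM has the worst-case regret of Thompson sampling. A later paper (Barbier-Chebbah et al., 2025) reports that the guarantee extends to sub-Gaussian rewards and studies other bandit games numerically.

**Contributions.** We extend the optimality theorem of BVMB to all regular one-parameter exponential families, and we replace its inequality by an expansion (Theorem 1). For the original Gaussian algorithm and a unique best arm, this determines the regret up to $o(1)$. We know of no published expansion of this precision for an asymptotically optimal policy when all means are unknown.

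We then determine the order of the worst-case regret (Theorem 2). It matches that of Thompson sampling exactly when $\ln\ln T=O(\ln K)$. A simple modification removes this restriction (Proposition 3).

**Organization.** Section 2 fixes the notation and Section 3 defines the algorithm. Section 4 states the regret bounds and sketches their proofs. Section 5 treats the modified rule. Complete proofs are in the appendix.

## 2 Setting

There are $K\ge2$ arms. Their reward distributions belong to a known family $e^{\theta x-F(\theta)}\nu(dx)$, where $\nu$ is not a point mass and $\Theta=\{F<\infty\}$ is a nonempty open interval. Examples are the Bernoulli and Poisson families, Gaussians with known variance, and gamma distributions with known shape.

The means range over the open interval $I=F'(\Theta)$, and $\theta(\mu)$ denotes the parameter with mean $\mu$. For $\mu\in I$ and $y$ in the closure of $I$, put
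$$d(y,\mu)=\sup_\theta\{\theta y-F(\theta)\}-\theta(\mu)y+F(\theta(\mu)).$$
For $y\in I$, this is the Kullback–Leibler divergence between the distributions with means $y$ and $\mu$. If $\mu$ is an endpoint of $I$, we set $d(\mu,\mu)=0$ and $d(y,\mu)=\infty$ for $y\ne\mu$. For Gaussian rewards, $d(y,\mu)=(y-\mu)^2/(2\sigma^2)$.

Arm $k$ has distribution $\nu_k$ and mean $\mu_k$. We write $\mu^*=\max_k\mu_k$, $\Delta_k=\mu^*-\mu_k$ and $D_k=d(\mu_k,\mu^*)$, and $\nu^*$ for the distribution with mean $\mu^*$. Each arm has its own independent sequence of rewards, and $\hat\mu_{k,n}$ is the average of the first $n$. If $N_k(T)$ counts the pulls of arm $k$ in $T$ rounds, the pseudo-regret is
$$R_T=\sum_k\Delta_k\,\mathbb E[N_k(T)].$$
The Lai–Robbins bound states that $\liminf R_T/\ln T\ge\sum_{k:\Delta_k>0}\Delta_k/D_k$ for uniformly good policies.

We denote the standard Gaussian density by $\varphi$ and its upper tail by $\bar\Phi$.

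## 3 Information maximization strategies

### 3.1 The entropy increment in standardized variables

At the start of a round, let $n_j$ and $\hat\mu_j$ be the count and empirical mean of arm $j$. The *leader* $M$ has the largest empirical mean, with ties broken by a fixed order. Its count is $N=n_M$. The other arms are *challengers*.

Suppose that $N>n_j$ for every challenger. Put $r_j=n_j/N$, $u_j=\sqrt{2n_jd(\hat\mu_j,\hat\mu_M)}$, and
$$z_j=\frac{u_j}{1-r_j}+\sqrt{\frac{r_ju_j^2}{(1-r_j)^2}+\frac{r_j\ln(1/r_j)}{1-r_j}},\qquad L=\ln\frac{N}{2\pi e\sigma^2}.\tag{1}$$
The *gains* of challenger $j$ and of the leader are
$$g_j=\frac{z_j\varphi(z_j)}{r_j}\Big(1+\frac{L+z_j^2}{2n_j}\Big),\tag{2}$$
$$h=N\ln\Big(1+\frac1N\Big)-\min\Big\{\sum_{j\ne M}\bar\Phi(z_j),\,1-\frac1K\Big\}-\frac12\sum_{j\ne M}r_jz_j\varphi(z_j)(L-3+z_j^2).\tag{3}$$
Terms with $z_j=\infty$ are zero.

For Gaussian rewards, $z_j=\sqrt{n_j}(\tilde\mu_j-\hat\mu_j)/\sigma$, where $\tilde\mu_j$ is the point at which BVMB separate the body of the posterior from its tail. Substituting this in their Appendix A.6 shows that their entropy increment is exactly
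$$\Delta_{M,j}=\frac{g_j-h}{2N}.$$

### 3.2 Approximate information maximization algorithm

> **Algorithm 1 (AIM).** Pull each arm once. In each later round:
>
> 1. If some challenger has $n_j\ge N$, pull the leader. This is a *forced round*.
> 2. Otherwise, this is a *test round*. Pull a challenger of largest gain if that gain exceeds $h$, and pull the leader if it does not.

For Gaussian rewards, this is Algorithm 1 of BVMB without modification.

For other families, BVMB give an approximate entropy and leave the choice of its increment open. Our choice keeps the Gaussian formula and uses the variable $u_j$, in which the likelihood ratio $e^{-n_jd(\hat\mu_j,\hat\mu_M)}$ takes the Gaussian form $e^{-u_j^2/2}$. The constant $\sigma>0$ then enters only through $L$ and may be chosen freely. We do not analyze their separate finite-difference implementation for Bernoulli rewards, or general priors.

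## 4 Regret bounds

For a suboptimal arm $k$, let $Y_k=\ln\frac{d\nu_k}{d\nu^*}(X)$ with $X\sim\nu_k$, so that $\mathbb EY_k=D_k$. Let $S_{k,n}$ be a sum of $n$ independent copies of $Y_k$. With $x^-=\max(-x,0)$, define
$$\rho_k=\frac{\mathbb EY_k^2}{2D_k}-\sum_{n\ge1}\frac{\mathbb E S_{k,n}^-}{n},\qquad c_k=\ln\frac{D_k(1+\frac32D_k)}{\sqrt\pi}+\rho_k-\frac12.$$
A random variable is *arithmetic* if it takes its values in $\lambda\mathbb Z$ for some $\lambda>0$.

**Theorem 1.** *For every family of Section 2 and every $\boldsymbol\mu\in I^K$, AIM satisfies the following as $T\to\infty$.*

*(i) If the best arm is unique and no $Y_k$ is arithmetic, then*
$$R_T=\sum_{k:\Delta_k>0}\frac{\Delta_k}{D_k}\Big(\ln T-\frac12\ln\ln T+c_k\Big)+o(1).$$
*Without the condition on the $Y_k$, the formula holds with error $O(1)$.*

*(ii) If there are several best arms, then*
$$R_T=\sum_{k:\Delta_k>0}\frac{\Delta_k}{D_k}\Big(\ln T+\frac12\ln\ln T\Big)+o(\ln\ln T).$$

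In particular, AIM attains the Lai–Robbins bound on every instance. For Gaussian rewards, $Y_k$ is never arithmetic and $\Delta_k/D_k=2\sigma^2/\Delta_k$. With $\delta=\Delta_k/\sigma$, the constant is
$$c_k=\ln\frac{\delta^2(1+\frac34\delta^2)}{2\sqrt\pi}+\frac12+\frac{\delta^2}4-\sum_{n\ge1}\Big[\frac{\delta}{\sqrt n}\,\varphi\Big(\frac{\delta\sqrt n}2\Big)-\frac{\delta^2}2\,\bar\Phi\Big(\frac{\delta\sqrt n}2\Big)\Big].$$

**Sketch of the proof.** As in BVMB, we first show that the best arm cannot be neglected for long. We construct an integrable random variable $m$ such that every leader with more than $2m$ pulls is optimal.

With a unique best arm, $h$ is then essentially $1$. Arm $k$ is pulled until $n\,d(\hat\mu_{k,n},\mu^*)$ crosses a level $\ln T-\frac12\ln\ln T+O(1)$. This statistic is a random walk plus a slowly changing perturbation, the situation studied by Lai and Siegmund (1977, 1979). The perturbation contributes $-\frac12$ to $c_k$, and the overshoot contributes $\rho_k$.

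With several best arms, the last sum in (3) cancels the gain of the leader. Challengers are then pulled with gains as small as about $1/\ln T$, which raises the level by $\ln\ln T$. The complete proof is in Appendix B. ∎

**Theorem 2.** *For Gaussian rewards, there are constants $c,C>0$ depending only on $\sigma$ with the following properties. For all $\boldsymbol\mu\in\mathbb R^K$ and $T>K$, AIM satisfies*
$$R_T\le C\sum_{k:\Delta_k>0}\Big[\frac{\ln(K\ln T)+\ln(e+T\Delta_k^2)}{\Delta_k}+K\Delta_k\Big].$$
*For all $T\ge K^3$,*
$$c\sqrt{KT\ln(K\ln T)}\le\sup_{\boldsymbol\mu\in[0,\sigma]^K}R_T\le C\sqrt{KT\ln(K\ln T)}.$$

With two arms, the worst-case regret is thus of order $\sqrt{T\ln\ln T}$. The cause is again the factor $L$ in (3). A challenger whose count is a fixed fraction of $N$ prevents the leader from being pulled until $z_j^2$ is of order $\ln L$. The proof is in Appendix C.

## 5 Extensions

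Both losses come from the growth of $L$, which is not needed for optimality.

**Proposition 3.** *Replace $L$ by the constant $3$ in (2) and (3). Then, for every family and every $\boldsymbol\mu\in I^K$, with any number of best arms,*
$$R_T=\sum_{k:\Delta_k>0}\frac{\Delta_k}{D_k}\Big(\ln T-\frac12\ln\ln T\Big)+O(1).$$
*For Gaussian rewards and $T\ge K^3$, the supremum of $R_T$ over $[0,\sigma]^K$ lies between two universal positive multiples of $\sigma\sqrt{KT\ln K}$.*

The modified rule has no parameter, and for Gaussian rewards it is invariant under a change of units. The proof is in Appendix D.

## 6 Conclusion

AIM is asymptotically optimal for every regular one-parameter exponential family. With a unique best arm, its regret is an explicit sum over arms, up to a vanishing error in the non-arithmetic case. The term that couples the arms in the entropy increment increases the regret when the best means are equal or close, and freezing its logarithm removes this effect. The constant term for tied best arms and the worst-case order for $T<K^3$ remain open.

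# Appendix

The game is continued forever, and arm 1 is optimal. Positive constants $c,C$ may change from line to line.

## A Preliminaries

### A.1 Standard facts

The definition of $d$ gives, for $x,\mu\in I$,
$$d(y,\mu)=d(y,x)+d(x,\mu)+(\theta(\mu)-\theta(x))(x-y).\tag{4}$$
In particular, $d$ increases when either argument moves away from the other.

The maximal Chernoff inequality states that
$$\mathbb P\big(\exists i\ge n:\ \hat\mu_{j,i}\le\mu_j,\ d(\hat\mu_{j,i},\mu_j)\ge y\big)\le e^{-ny},\tag{5}$$
and likewise for $\hat\mu_{j,i}\ge\mu_j$.

Call arm $j$ *$(\kappa,n)$-regular* if
$$\sqrt{2i\,d(\hat\mu_{j,i},\mu_j)}\le\kappa+\tfrac18\sqrt{\ln(n/i)}\quad\text{for all }1\le i\le n.$$
Applying (5) to the blocks $n2^{-v-1}<i\le n2^{-v}$ shows that regularity fails with probability at most
$$2e^{-\kappa^2/4}\sum_{v\ge0}2^{-v/256}.\tag{6}$$

Finally, for $y\ge0$, let $\rho_k(y)$ be the expected overshoot of the walk $S_{k,n}$ when it first exceeds $y$. Its steps have positive mean and finite variance, so $\rho_k(\cdot)$ is bounded (Lorden, 1970). If $Y_k$ is not arithmetic, then $\rho_k(y)\to\rho_k$ as $y\to\infty$ (Woodroofe, 1982, Chapter 2).

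### A.2 Properties of the increment

For $0<r<1$, we have $r\le r\ln(1/r)/(1-r)\le\sqrt r$. Hence (1) gives
$$\max\Big\{\sqrt{r_j},\frac{u_j}{1-\sqrt{r_j}}\Big\}\le z_j\le\frac{u_j}{1-\sqrt{r_j}}+r_j^{1/4}.\tag{7}$$
Fix $N_0$, depending only on $\sigma$, such that $3\le L\le N/2$ whenever $N\ge N_0$. Define
$$q_j=\frac1{r_j}+\frac{r_j(L-3)}2,\qquad \psi(n,s)=ne^s\min\{(1+s)^{-1/2},\,n(1+s)^{-3/2}\}.$$

**Lemma 4.** *There are universal constants $C,C_1$ such that the following hold in every test round with $N\ge N_0$.*

*(a) We have $h\le1$, and $g_j>1$ implies $r_j<1/2$.*

*(b) If challenger $k$ is pulled, then $g_k\ge1/(K^2(10+L))$ and $u_k^2\le z_k^2\le4\ln(CK^2L^2N/n_k)$.*

*(c) If $u_j^2\le2s$ and $N\ge C_1\psi(n_j,s)$, then $g_j>1$.*

*(d) If the leader is pulled, then $q_jz_j\varphi(z_j)\le1$ for every challenger. If moreover $q_j\ge20$, then $z_j^2>\ln q_j$.*

*Proof.* (a) The first term of (3) is at most $1$, and the subtracted terms are nonnegative. For all $z\ge0$, we have $z\varphi(z)\le0.242$ and $z^3\varphi(z)\le0.463$. Since $N\ge6$, the condition $r_j\ge1/2$ gives
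$$g_j\le2\big(0.242(1+L/N)+0.463/N\big)<1.$$

(b) Put $g=\max_jg_j$, so that $z_j\varphi(z_j)\le r_jg$. By (1), $z_j^2\ge r_j\ln(1/r_j)/(1-r_j)$. Therefore
$$\bar\Phi(z_j)\le\frac{z_j\varphi(z_j)}{z_j^2}\le g\min\Big\{1,\frac1{\ln(1/r_j)}\Big\}.\tag{8}$$
Since $z^5\varphi(z)\le2$, distinguishing whether $z_j^2\le8K$ gives $z_j^3\varphi(z_j)\le8Kg+1/(4K)$. Thus
$$g>h\ge\ln2-\tfrac18-g\,(K+KL/2+4K^2),$$
which proves the first claim. The second follows from $g_k\le CL(N/n_k)e^{-z_k^2/4}$.

(c) The hypothesis implies $r_j\le(1+s)^{3/2}e^{-s}/C_1$. For $C_1$ large, (7) then gives $z_j^2\le2s+1$. If $z_j\le1$, then $g_j\ge\varphi(1)/\sqrt{r_j}>1$.

If $z_j>1$, unimodality gives $z_j^a\varphi(z_j)\ge c(1+s)^{a/2}e^{-s}$ for $a=1,3$. By (2), $g_j\ge cN/\psi(n_j,s)$, which exceeds $1$ for $C_1$ large.

(d) The first claim follows from
$$z_j\varphi(z_j)/r_j\le g_j\le h\le1-\tfrac12r_jz_j\varphi(z_j)(L-3).$$
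For the second, (7) gives $z_j\ge q_j^{-1/2}$. On the interval $[q_j^{-1/2},\sqrt{\ln q_j}]$, unimodality gives $q_jz\varphi(z)\ge\varphi(1)\sqrt{q_j}>1$. ∎

## B Proof of Theorem 1

The proof uses three lemmas, given in Section B.1. Constants may depend on the instance. Put $\ell=\ln T$. Fix $\varepsilon>0$ such that $8\varepsilon$ is at most every positive gap and $\nu_j([\mu_j+\varepsilon,\infty))>0$ for every $j$.

**Step 1: a pathwise bound.** Lemma 6 provides an integrable random integer $m\ge N_0$ with two properties:

- every arm with count at least $m$ has its empirical mean within $\varepsilon$ of its mean;
- whenever $N>2m$, we have $\hat\mu_M>\mu^*-3\varepsilon$.

In particular, a leader with $N>2m$ is optimal.

Suppose a suboptimal arm $k$ is pulled with count $n>2m$. A pulled arm never has a larger count than the leader, so $N>2m$. Hence $k$ is a challenger in a test round, and $u_k^2\ge2n\,d(\mu_k+\varepsilon,\mu^*-3\varepsilon)$. Lemma 4(b) gives
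$$n\le C\ln N,\qquad\text{and therefore}\qquad N_k(T)\le2m+C\ell.\tag{9}$$

**Step 2: the typical event.** Fix a suboptimal arm $k$. Write $D=D_k$, and let $V$ be the variance of $\nu_k$. Put
$$W_n=n(\hat\mu_{k,n}-\mu_k),\qquad Z_n=n\,d(\hat\mu_{k,n},\mu^*),\qquad \xi_n=n\,d(\hat\mu_{k,n},\mu_k).$$
By (4), $Z_n=S_n+\xi_n$, where $S_n=Dn-(\theta(\mu^*)-\theta(\mu_k))W_n$ is a random walk with steps distributed as $Y_k$. Set
$$n_\pm=\lfloor\ell/D\pm\ell^{2/3}\rfloor,\qquad\xi=\frac{W_{n_-}^2}{2Vn_-}.$$
Note that $\mathbb E\xi=1/2$. Let $\mathcal G$ be the event on which:

- $2m<n_-$;
- $|\hat\mu_{j,n}-\mu^*|\le n^{-1/3}$ for all optimal $j$ and all $n\ge\ell$;
- $|W_n|\le\ell^{0.55}$ and $\xi_n\le\ell^{0.55}$ for all $n\le n_+$;
- $|W_n-W_{n_-}|\le\ell^{0.4}$ for all $n_-\le n\le n_+$.

The first condition fails with probability $o(1/\ell)$, because $\mathbb Em<\infty$. By Chernoff bounds, the others fail with probability smaller than any negative power of $\ell$. With (9), this gives
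$$\mathbb P(\mathcal G^c)=o(1/\ell),\qquad\mathbb E[N_k(T)\mathbf 1_{\mathcal G^c}]=o(1).\tag{10}$$

On $\mathcal G$, Taylor's formula gives $\xi_n=W_n^2/(2Vn)+O(|W_n|^3/n^2)=\xi+O(\ell^{-0.05})$ for $n_-\le n\le n_+$. Hence, uniformly on $\mathcal G$ and for large $T$,
$$Z_n=S_n+\xi+o(1)=\ell(1+o(1))\qquad(n_-\le n\le n_+),\tag{11}$$
$$Z_n\le\ell-\tfrac12D\ell^{2/3}\quad(n<n_-),\qquad S_{n_+}\ge\ell+\tfrac12D\ell^{2/3}.\tag{12}$$

**Step 3: reduction to a passage time.** On $\mathcal G$, consider a test round $t\le T$ with $n=n_k\le n_+$ and $N\ge T^c$, for a fixed $c>0$. The leader is optimal, and $|\hat\mu_M-\mu^*|\le T^{-c/3}$. By (4) and (7), $z_k^2/2=Z_n+o(1)$. If $n\ge n_-$, substitution in (2) gives
$$\ln g_k=\ln N-\frac12\ln\ell+\ln\frac D{\sqrt\pi}+\ln\Big(1+D+\frac{DL}{2\ell}\Big)-Z_n+o(1).\tag{13}$$
Define
$$b=\ell-\frac12\ln\ell+\ln\frac{D(1+\frac32D)}{\sqrt\pi}.$$
Then $\ln g_k\le b-Z_n+o(1)$. If $N/T$ is bounded below, we have more precisely $\ln g_k=b+\ln(N/T)-Z_n+o(1)$.

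For $y=\ell+O(\ln\ell)$, let
$$\tilde\tau(y)=\min\{n\ge n_-:S_n+\xi>y\},\qquad\tau(y)=\min\{\tilde\tau(y),n_+\}.$$
By (12), these times agree on $\mathcal G$. Fix $\eta>0$ and $\beta\in(0,1)$, and let $\gamma\in[\ell^{-2},1]$ be deterministic. For large $T$, two implications hold on $\mathcal G$.

**(U)** If every pull of $k$ up to round $T$ with count in $[n_-,n_+]$ has $g_k\ge\gamma$, then $N_k(T)\le\tau(b-\ln\gamma+\eta)$.

Otherwise, $k$ would be pulled with count exactly $\tau(b-\ln\gamma+\eta)$. That round has $N\ge T^c$ by (9), so (11) and (13) would give $g_k<\gamma$.

**(L)** If some test round $t\le T$ has $N\ge\beta T$ and $g_k\le\gamma$, then $N_k(T)\ge\tau(b+\ln(\beta/\gamma)-\eta)$.

Let $n$ be the count of $k$ in that round. If $n>n_+$, there is nothing to prove. The case $n<n_-$ is excluded by (12) and Lemma 4(c), applied with $s=\ell-D\ell^{2/3}/3$. In the remaining case, (11) and (13) give $S_n+\xi\ge b+\ln(\beta/\gamma)-o(1)$.

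**Step 4: the mean passage time.** Put $y'=y-\xi-S_{n_-}$. Conditioning on the first $n_-$ rewards of arm $k$ and using Wald's identity,
$$D\,\mathbb E\tilde\tau(y)=Dn_-+\mathbb E\big[(y'+\rho_k(y'))\mathbf 1_{y'\ge0}\big].$$
We have $\mathbb Ey'=y-\frac12-Dn_-$. Also $y'\ge\frac12D\ell^{2/3}-U$, where $U=\xi+|S_{n_-}-Dn_-|$ satisfies $\mathbb EU^6=O(\ell^3)$. Hence $y'\to\infty$ in probability, and $\mathbb E(y')^-=O(\ell^{3-10/3})=o(1)$.

For $n\ge n_+$ we have $Dn-y\ge cn^{2/3}$, so
$$\mathbb E[\tilde\tau(y)-\tau(y)]\le\sum_{n\ge n_+}\mathbb P(S_n\le y)\le\sum_{n\ge n_+}e^{-cn^{1/3}}=o(1).$$
The facts on overshoots in Section A.1 now give
$$D\,\mathbb E\tau(y)=y-\tfrac12+\rho_k+o(1)\tag{14}$$
if $Y_k$ is not arithmetic. In every case, (14) holds with error $O(1)$. Since $\tau\le n_+$, (10) shows that restricting the expectation to $\mathcal G$ changes it by $o(1)$.

**Step 5: a unique best arm.** On $\mathcal G$, consider a pull of $k$ as in (U). By (9), $N\ge T^c$ and all challengers have counts $O(\ell)$. Thus $r_j\le T^{-c/2}$ for every challenger, and the last sum in (3) is $o(1)$. By (8),
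$$g_k>h\ge1-o(1)-o(1)\,g_k.$$
So (U) applies with $\gamma=e^{-\eta}$.

The last pull of arm 1 up to round $T$ occurs with count $T-O(\ell)$. It is therefore a pull of the leader in a test round, where $g_k\le h\le1$. So (L) applies with $\beta=e^{-\eta}$ and $\gamma=1$. On $\mathcal G$, we obtain
$$\tau(b-2\eta)\le N_k(T)\le\tau(b+2\eta).$$
Since $\eta$ is arbitrary, (10) and (14) prove (i).

**Step 6: several best arms.** By Lemma 4(b), (U) applies with $\gamma=c/\ell$. Hence
$$D\,\mathbb EN_k(T)\le\ell+\tfrac12\ln\ell+O(1).$$

On $\mathcal G$, Lemma 5 applied at $\lfloor T/(3K)\rfloor$ gives a test round $t\le T$ with $N\ge T/(4K)$ and $g_k\le1$. By (L), $N_k(T)\ge\tau(b-C)$ on $\mathcal G$.

Now fix $\delta\in(0,1)$, and let $\mathcal E$ be the event of Lemma 7. On $\mathcal E\cap\mathcal G$, (L) gives the stronger bound $N_k(T)\ge\tau(b+(1-\delta)\ln\ell-C)$. The event $\mathcal E$ is independent of the rewards of arm $k$ and has probability at least $1-\delta$. Thus (10) and (14) give
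$$D\,\mathbb EN_k(T)\ge b+(1-\delta)^2\ln\ell-O(1).$$
Since $\delta$ is arbitrary, this proves (ii). ∎

### B.1 Auxiliary lemmas

In Lemmas 5 and 6, $\varepsilon>0$ is any number such that $x=\mu^*-\varepsilon$ lies in $I$ and $p=\min_j\nu_j([\mu_j+\varepsilon,\infty))$ is positive. Let $A$ be the least positive integer such that $|\hat\mu_{j,n}-\mu_j|\le\varepsilon$ for all $j$ and all $n\ge A$. By (5), $\mathbb EA<\infty$.

Let $t_n$ be the round in which the largest count increases from $n$ to $n+1$. The arm pulled in that round is the leader. When counts are tied, $t_n$ is a forced round, so the largest count can grow without any comparison of gains. The first lemma limits this effect.

**Lemma 5.** *There is a random integer $J$ with $\mathbb EJ\le CK/p^2$, where $C$ is universal, such that the following holds. For every integer $m'\ge\max(N_0,A,J)$, some test round has $m'<N\le2m'$ and $\max_jg_j\le1$.*

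*Proof.* Call $n$ *high* if the reward at round $t_n$ exceeds the mean of its arm by at least $\varepsilon$. Given the past, this has probability at least $p$. For $i\ge2K/p$, the interval $[i,2i-1]$ therefore contains fewer than $K$ high integers with probability at most $e^{-pi/8}$. Let $J$ be the least positive integer such that this happens for no $i\ge J$. Summing gives the bound on $\mathbb EJ$.

Suppose that every test round with $m'<N\le2m'$ has $\max_jg_j>1$. By Lemma 4(a), each such round pulls a challenger with count less than $m'$.

Let $n\in[m',2m'-1]$ be high, and let $j$ be the arm pulled at $t_n$. Since $n\ge A$, its empirical mean does not decrease, so it remains the leader. It is now the only arm with count $n+1$. Call an arm *small* if its count just after $t_n$ is less than $m'$.

We claim that only small arms are pulled until one of them reaches count $n+1$. As long as only small arms have been pulled, the other empirical means are unchanged, so the leader is $j$ or a small arm. A small leader is pulled in a forced round. If $j$ leads, the round is a test round and pulls an arm with count less than $m'$. The claim follows by induction.

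Round $t_{n+1}$ pulls an arm with count $n+1$. Hence some count passes from below $m'$ to at least $m'$ between $t_n$ and $t_{n+1}$. This occurs for at least $K$ values of $n$. But each arm can make this passage only once, and the arm pulled at $t_{m'}$ has already made it. This is a contradiction. ∎

Put $s_n=n\,d(\hat\mu_{1,n},x)$ and
$$B=C_1\sup\{\psi(n,s_n):\hat\mu_{1,n}\le x\},\qquad m=\lceil\max(N_0,A,J,B)\rceil,$$
with $\sup\emptyset=0$. Bounding the neglect of the best arm by the expectation of such an exponential statistic is an idea used by Honda and Takemura (2015).

**Lemma 6.** *We have $\mathbb Em<\infty$. In every round with $N>2m$, the leader satisfies $\hat\mu_M>\mu^*-3\varepsilon$.*

*Proof.* By (4) and (5), for $s\ge0$,
$$\mathbb P(\hat\mu_{1,n}\le x,\ s_n\ge s)\le e^{-s-nd(x,\mu^*)}.$$
The function $f(s)=e^s(1+s)^{-3/2}$ satisfies $f(0)=1$ and $f'\le f$. Therefore
$$\mathbb E\big[f(s_n)\mathbf 1_{\hat\mu_{1,n}\le x}\big]\le e^{-nd(x,\mu^*)}\Big(1+\int_0^\infty\frac{ds}{(1+s)^{3/2}}\Big)=3e^{-nd(x,\mu^*)}.$$
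Since $\psi(n,s)\le n^2f(s)$,
$$\mathbb EB\le3C_1\sum_{n\ge1}n^2e^{-nd(x,\mu^*)}<\infty.\tag{15}$$
Thus $\mathbb Em<\infty$.

Suppose that round $t$ has $N>2m$ and $\hat\mu_M\le\mu^*-3\varepsilon$. Lemma 5 gives an earlier test round in which all challenger gains are at most $1$ and the leader $j$ has count greater than $m$. At round $t$, we have $\mu_j\le\hat\mu_j+\varepsilon\le\mu^*-2\varepsilon$, so $j\ne1$.

In the earlier round, it follows that $\hat\mu_1\le\hat\mu_j\le x$, and hence $u_1^2\le2s_{n_1}$. The leader's count exceeds $B$, so Lemma 4(c) gives $g_1>1$. This is a contradiction. ∎

**Lemma 7.** *Suppose there are several best arms, and fix $\delta\in(0,1)$. For large $T$, there is an event $\mathcal E$ of probability at least $1-\delta$, determined by the reward sequences of the optimal arms, with the following property. On $\mathcal E\cap\mathcal G$, some test round $t\le T$ has $N\ge T/(4K)$ and $\max_jg_j\le\ell^{-1+\delta}$.*

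*Proof.* Put $n=\lfloor T/(3K)\rfloor$. For $\kappa>0$ and $\eta\in(0,1/2)$, let $\mathcal E$ be the event on which:

1. Every optimal arm $j$ is $(\kappa,2n)$-regular and satisfies $i|\hat\mu_{j,i}-\mu^*|\le\kappa\sqrt n$ for all $i\le2n$. Its first $2n$ rewards are at most $n^{1/4}$ in absolute value.
2. The optimal arms can be ordered so that, if $j$ precedes $j'$, then $\hat\mu_{j,i}-\hat\mu_{j',i'}\ge\eta/\sqrt n$ for all $i,i'\in[(1-\eta)n,(1+\eta)n]$.

For large fixed $\kappa$ and all large $T$, condition 1 fails with probability at most $\delta/2$. This follows from (6), Kolmogorov's inequality and the exponential tails of the rewards.

For condition 2, the variables $\sqrt n(\hat\mu_{j,n}-\mu^*)$ converge to independent nondegenerate Gaussians. By Kolmogorov's inequality, $\sqrt n\,\hat\mu_{j,i}$ varies by $O(\sqrt\eta)$ in probability over the window. So for small fixed $\eta$ and all large $T$, condition 2 also fails with probability at most $\delta/2$.

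Work on $\mathcal E\cap\mathcal G$, and consider only rounds whose largest count lies in $[n,(1+\eta)n]$. They all precede $T$. By (9), suboptimal arms have counts $O(\ell)$ in these rounds. Call an optimal arm *ready* if its count is at least $(1-\eta)n$. We use two facts about test rounds.

*Fact 1. A ready challenger can be pulled only if $N-n_j>\sqrt n$.* Condition 2 gives $u_j\ge c$. If $N-n_j\le\sqrt n$, then (7) gives $z_j\ge c\sqrt n$, which Lemma 4(b) excludes.

*Fact 2. If the leader is pulled, every optimal challenger has $r_j>1-\eta/2$.* By (4) and condition 1, $u_j^2\le2n_jd(\hat\mu_j,\mu^*)+C$. Hence $u_j\le C+\frac18\sqrt{\ln(1/r_j)}$. Also,
$$q_j\ge\max\big\{1/r_j,\sqrt{2(L-3)}\big\},$$
so $q_j\to\infty$ uniformly. If $r_j\le1/4$, then $z_j\le2u_j+1\le\sqrt{\ln q_j}$ for large $T$. If $1/4<r_j\le1-\eta/2$, then $z_j$ is bounded. Both cases contradict Lemma 4(d).

Each of the rounds $t_n,\dots,t_{n+K}$ pulls the first ready arm in the order of condition 2. The set of ready arms only grows, so two consecutive rounds $t_i,t_{i+1}$ in this list pull the same arm $j_0$. Another arm could reach count $i+1$ between them only as a ready challenger, which Fact 1 excludes. So $t_{i+1}$ is a test round, and Fact 2 shows that all optimal arms are then ready.

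From then on, $j_0$ has the largest empirical mean among the optimal arms. The other optimal arms can be pulled only as challengers. By Fact 1, their counts stay below that of $j_0$, so every pull of $j_0$ occurs in a test round.

Some other optimal arm must be pulled after $t_{i+1}$ and before $t_{\lfloor(1+\eta)n\rfloor}$. Otherwise, in the latter round, the optimal challengers would have
$$r_j\le\frac{n+K}{\lfloor(1+\eta)n\rfloor}<1-\frac\eta2,$$
contrary to Fact 2. Let $j$ be the first such arm, pulled at round $t$, and let $t'$ be the last pull of $j_0$ before $t$.

At round $t'$, we have $q_j\ge c\ell$ and $z_j\ge1/2$. Lemma 4(d) gives $z_j^2\ge2\ln\ell-C$.

From $t'$ to $t$, arm $j$ is unchanged and $j_0$ receives one reward, which moves its empirical mean by $O(n^{-3/4})$. By condition 2 and the quadratic behavior of $d$ near $(\mu^*,\mu^*)$, $u_j$ changes by a factor $1+o(1)$. By Fact 1, so does $1-r_j$. By (1), so does $z_j$.

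At round $t$, therefore, $z_j^2\ge(2-o(1))\ln\ell$, and
$$g_j\le C(z_j+z_j^3)\varphi(z_j)\le\ell^{-1+o(1)}.$$
Arm $j$ has the largest challenger gain in this round, which proves the lemma. ∎

## C Proof of Theorem 2

Divide the rewards by $\sigma$. This leaves $u_j$ unchanged, so we may assume unit variance, with $\sigma$ appearing only in $L$. Constants now depend only on $\sigma$.

### C.1 Upper bound

Fix $k$ with $\Delta=\Delta_k>0$. Apply Lemma 6 with $\varepsilon=\min(\Delta,1)/8$, for which $p\ge\bar\Phi(1)$.

If $k$ is pulled with count $n>2m$, then $\hat\mu_M-\hat\mu_k>\Delta-4\varepsilon\ge\Delta/2$. So $k$ is a challenger, and Lemma 4(b) gives $n\Delta^2\le16\ln(CK^2T\ln^2T/n)$. Put $\lambda_T=\ln(K\ln T)$. Distinguishing whether $n\Delta^2\ge1$, we obtain
$$N_k(T)\le1+2\min(m,T)+C\,\frac{\lambda_T+\ln(e+T\Delta^2)}{\Delta^2}.$$

By (5), $\mathbb P(A>n)\le2Ke^{-n\varepsilon^2/2}$, so $\mathbb EA\le C\varepsilon^{-2}\ln K$. Lemma 5 gives $\mathbb EJ\le CK$. If $\Delta\ge1$, then $\mathbb EB\le C$ by (15). If $\Delta<1$, Lemma 8 below gives $\mathbb E\min(B,T)\le C\varepsilon^{-2}\ln(e+T\varepsilon^2)$. In both cases,
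$$\mathbb EN_k(T)\le CK+C\,\frac{\lambda_T+\ln(e+T\Delta^2)}{\Delta^2}.\tag{16}$$
This proves the first claim.

Now set $\Delta_0=\sqrt{K\lambda_T/T}$. Arms with $\Delta_k\le\Delta_0$ contribute at most $T\Delta_0$ to the regret. For $\Delta>\Delta_0$,
$$\frac{\ln(e+T\Delta^2)}{\Delta}\le\frac{\ln(e+K\lambda_T)+2\ln(\Delta/\Delta_0)}\Delta\le\frac{C\lambda_T}{\Delta_0}.$$
By (16), $R_T\le C\sqrt{KT\lambda_T}+CK\sum_k\Delta_k$. When all gaps are at most $1$ and $T\ge K^3$, the last term is at most $CK^2\le C\sqrt{KT}$. ∎

### C.2 Lower bound

We may assume that $K\ln T$ exceeds a large constant. Only finitely many pairs $(K,T)$ remain, and for those the initial pulls suffice. Since $T\ge K^3$, the horizon $T$ is then large as well.

Put $N=\lceil4T/5\rceil\ge N_0$, let $L$ be the corresponding value in (1), and set
$$q_0=\max\Big\{\frac{4K}5,\sqrt{2(L-3)}\Big\},\qquad\Delta=\frac18\sqrt{\frac{K\ln q_0}T}.$$
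Then $q_0$ is large, $\ln q_0\ge c\lambda_T$, and $\Delta\le1$. Take $\boldsymbol\mu=(\Delta,0,\dots,0)$.

By (6), there is a universal $\kappa$ such that each arm is $(\kappa,T/K)$-regular with probability at least $0.9$. Consider the event that $\hat\mu_{1,N}\le\Delta$ and that fewer than $(K-1)/2$ suboptimal arms are irregular. By independence and Markov's inequality, its probability is at least $0.5\times0.8=0.4$.

On this event, suppose that arm 1 is pulled with count $N$ in some round $t\le T$. The other counts sum to less than $T/5$, so this is a test round with leader 1. Fewer than $K/5\le(K-1)/2$ challengers have count above $T/K$. Hence some regular challenger $j$ has $n_j\le T/K$.

This challenger satisfies $r_j\le1/4$, $q_j\ge q_0$ and $T/(Kn_j)\le q_j$. Therefore
$$u_j=\sqrt{n_j}(\hat\mu_1-\hat\mu_j)\le\Delta\sqrt{T/K}+\kappa+\tfrac18\sqrt{\ln q_j}\le\kappa+\tfrac14\sqrt{\ln q_j}.$$
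By (7), $z_j\le2u_j+1\le\sqrt{\ln q_j}$, since $q_0$ is large. This contradicts Lemma 4(d).

So $N_1(T)\le N$ on the event, and
$$R_T\ge0.4\,\Delta\lfloor T/5\rfloor\ge c\sqrt{KT\lambda_T}.\qquad∎$$

### C.3 Auxiliary lemma

**Lemma 8.** *For Gaussian rewards with unit variance, $\mathbb P(B>y)\le C/(y\varepsilon^2)$ for all $y,\varepsilon>0$, with $C$ universal.*

*Proof.* We use the method of mixtures (Robbins, 1970). The process
$$\Lambda_n=\frac1\varepsilon\int_\varepsilon^\infty\exp\Big(\lambda n(\mu^*-\hat\mu_{1,n})-\frac{n\lambda^2}2\Big)\frac{d\lambda}{\lambda^2}$$
is a nonnegative martingale with mean $\varepsilon^{-2}$.

Suppose $\hat\mu_{1,n}\le x$. Put $v=\sqrt n(x-\hat\mu_{1,n})$, $\alpha=\varepsilon\sqrt n$ and $w=v+\alpha$, so that $s_n=v^2/2$. Restricting the integral to $w\le\lambda\sqrt n\le w+1$ gives
$$\Lambda_n\ge\frac{ne^{(w^2-1)/2}}{\alpha(1+w)^2}.$$
Moreover,
$$\alpha(1+w)^2\le(1+v)(1+\alpha)^3(1+\alpha v)\le C(1+v)e^{\alpha v+\alpha^2/2}.$$
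Hence $\Lambda_n\ge cne^{v^2/2}/(1+v)\ge c\,\psi(n,s_n)$. It follows that $B\le C\sup_n\Lambda_n$, and the maximal inequality for nonnegative martingales concludes the proof. ∎

## D Proof of Proposition 3

Lemmas 4, 5, 6 and 8 use $L$ only through the inequalities $3\le L\le N/2$. They therefore hold for $L=3$, with $N_0=6$.

Steps 1–4 of Appendix B are unchanged, except that $DL/(2\ell)\to0$ in (13). Thus $1+D$ replaces $1+\frac32D$ in the definition of $b$. By Lemma 4(b), (U) applies with $\gamma=1/(13K^2)$. By Lemma 5, (L) applies with $\beta=1/(4K)$ and $\gamma=1$. Hence, on $\mathcal G$,
$$\tau(b-C)\le N_k(T)\le\tau(b+C),$$
whatever the number of best arms. The expansion follows from (10) and (14).

In Section C.1, the factor $\ln^2T$ disappears, so $\ln K$ replaces $\lambda_T$. Section C.2 applies with $q_0=4K/5$ once $K$ exceeds a universal constant.

For smaller $K$, we use the minimax lower bound (Lattimore and Szepesvári, 2020, Theorem 15.2). It states that, for unit-variance Gaussian rewards and $T\ge K-1$, every policy has $R_T\ge\sqrt{(K-1)T}/27$ for some $\boldsymbol\mu\in[0,1]^K$.

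After rescaling, the modified rule does not involve $\sigma$, so the constants in the worst-case bounds are universal. ∎
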